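# Sharp Finite-Horizon Error Bounds for Social Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, agents train classifiers separately and then pool their scores over a graph to label a data stream. We determine the worst-case probability of error of this strategy, up to constants in the exponent. The result depends on the number of agents $K$, the relaxation time $T$ of the graph, the training size, the stream length $S$, and the advantage $\Delta$ of the best local classifiers over guessing. The bound of Hu, Bordignon, Kayaalp and Sayed has a prediction exponent of order $S\Delta^2$ and applies after a delay of order $T\log K/\Delta$. For the logistic loss and other strongly convex losses, we raise the exponent on symmetric networks to order $KS\Delta$, which no centralized rule can improve. We also show that the error decays doubly exponentially in $S$ during the delay. We prove matching lower bounds in both regimes, and likewise for the hinge loss, whose exponent is quadratic in $\Delta$.

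**Keywords:** social machine learning, probability of error, transient behavior, minimax lower bound

## 1. Introduction

Social learning allows a group of agents to identify an unknown state by exchanging beliefs with their neighbors. The *social machine learning* (SML) strategy of [2] makes this possible without known likelihoods. In a *training* phase, each agent fits a classifier to its own labeled samples. In a *prediction* phase, the agents apply their classifiers to streaming observations and diffuse the scores over the graph.

Hu, Bordignon, Kayaalp and Sayed [1, Theorem 3] bounded the error of SML after $S$ observations. Consider $K$ agents with $N$ training samples each and a symmetric combination matrix with spectral gap $1/T$. Let $\Delta$ be the normalized gap between the risk of guessing and the target risk. Their bound then has the form

$$
e^{-cN\Delta^2}+e^{-cS\Delta^2},\qquad S\gtrsim \frac{T\log K}{\Delta}.
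$$

Three questions remain. How much do additional agents help? Is the square on $\Delta$ necessary? What happens before the bound starts to apply?

This work answers all three for the unmodified SML strategy. Take the logistic loss, function classes closed under shrinking, and $N\ge S\gtrsim1/\Delta$. We show that the worst-case error $P^\star$ satisfies

$$
\log\frac1{P^\star}\;\approx\; S\Delta\cdot\min\Big\{K,\;e^{S\Delta/T}\log\Big(e+\frac{S}{KT}\Big)\Big\}. \tag{1}
$$

Here $\approx$ means that upper and lower bounds hold, up to additive constants, after $\Delta$ is multiplied by suitable constants. The minimum acts as an effective number of agents. It grows exponentially with $S$ until it reaches $K$, after which SML is order-optimal even among centralized rules. Our upper bound covers all the graphs, losses and training sizes considered in [1]. The lower bound is a worst case over symmetric matrices with given $K$ and $T$.

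***Related works.*** Consistency of SML for infinite streams was established in [2]. The recent work [3] treats a single test sample and extends the training bound of [1] to approximate minimizers, with an exponent of the same form. For known likelihoods, finite-time bounds with a $\log K$ delay appear in [4, 5], and large deviations are studied in [6, 7]. In that setting, diffusion is known to attain the centralized exponent as $S\to\infty$, and the remaining multiplicative loss is computed in [8, 9]. These limits fix the network and do not describe the transient in (1). Single-agent tests built from classifiers are analyzed in [10, 11].

Our proofs adapt several known ideas. Using the curvature of a loss to control a variance is standard in learning theory [12, 14], and the rescaling argument in Lemma 3 follows [13]. Separating the largest coefficients of a weighted sum from the rest follows Montgomery-Smith [15].

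*Notation:* The positive constants $c$ and $C$ depend only on the loss $\Phi$ and the bound $\beta$ introduced below, and may change between occurrences. We write $u_+=\max\{u,0\}$. The subscripts $\min$ and $\max$ denote extrema over the agents.

## 2. The SML strategy

There are $K\ge2$ agents and two labels $\gamma\in\{+1,-1\}$. Under label $\gamma$, the features of agent $\ell$ have an unknown law $L_\ell(\cdot|\gamma)$.

### 2.1. Training phase

Agent $\ell$ holds $N_\ell$ i.i.d. pairs $(h,\gamma)$, with $\gamma$ uniform and $h\sim L_\ell(\cdot|\gamma)$. We write $\mathbb E_\ell$ for the expectation over such a pair and $\widehat{\mathbb E}_\ell$ for the average over the training set. The training sets are independent, except in Corollary 1(a). The agent computes

$$
\widetilde f_\ell\in\arg\min_{f\in\mathcal F_\ell}\widehat{\mathbb E}_\ell\,\Phi(\gamma f(h)),\qquad \widetilde c_\ell=\widetilde f_\ell-\widehat{\mathbb E}_\ell\widetilde f_\ell .
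$$

As usual, we suppose that a measurable minimizer exists, and that $\mathcal F_\ell$ has a countable subset that is sequentially dense for pointwise convergence. The three numbered assumptions below are those of [1].

**Assumption 1 (Loss).** The loss $\Phi\ge0$ is convex and non-increasing, has a derivative $\Phi'(0)<0$ at the origin, and is $L_\Phi$-Lipschitz on $[-\beta,\beta]$.

**Assumption 2 (Bounded scores).** Every $f\in\mathcal F_\ell$ satisfies $|f|\le\beta$.

We call $\Phi$ *curved* if it is strongly convex on $[-\beta,\beta]$, as the logistic and exponential losses are. We call it *flat* if it is affine near $0$, as the hinge loss is. A class is *star-shaped* if it contains $tf$ whenever it contains $f$ and $0\le t\le1$. Linear models with a norm constraint have this property, and so do neural networks with a norm constraint on a linear output layer.

### 2.2. Prediction phase

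Given the true label $\gamma_0$, the observations $h_{\ell,i}\sim L_\ell(\cdot|\gamma_0)$ are independent over agents and time, as in [1]. The label and the observations are independent of the training data. Starting from $\lambda_{k,0}=0$, the agents run

$$
\lambda_{k,i}=\sum_{\ell}a_{\ell k}\big(\lambda_{\ell,i-1}+\widetilde c_\ell(h_{\ell,i})\big).
$$

**Assumption 3 (Network).** The matrix $A=[a_{\ell k}]$ is left-stochastic, and its graph is strongly connected with at least one self-loop.

Let $p$ be the Perron probability vector of $A$, and let $\sigma$ be the second largest modulus of its eigenvalues. Fix an agent $k$ and a horizon $S$, and set

$$
\omega_{\ell\tau}=[A^\tau]_{\ell k},\qquad \omega_\tau=(\omega_{\ell\tau})_{\ell\le K},\qquad w_\ell=\sum_{\tau=1}^S\omega_{\ell\tau}.
$$

Then $\sum_\ell w_\ell=S$ and

$$
\lambda_{k,S}=\sum_{\tau=1}^S\sum_\ell\omega_{\ell\tau}\,\widetilde c_\ell(h_{\ell,S+1-\tau}). \tag{2}
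$$

The probability of error, taken over both phases, is $P^e_{k,S}=\mathbb P(\gamma_0\lambda_{k,S}\le0)$.

We measure mixing by any number $T\ge1$ such that

$$
\|\omega_\tau-p\|_2\le2e^{-\tau/T}\quad\text{for all }\tau\ge1, \tag{3}
$$

and we put $T_S=\min\{T,S\}$. Such a $T$ always exists, because the left side is at most $\sqrt2$ and decays geometrically. For symmetric $A$, any $T\ge1/(1-\sigma)$ works.

## 3. Non-asymptotic performance at every horizon

The target risk and the Rademacher complexity of agent $\ell$ are

$$
\mathsf R^o_\ell=\inf_{f\in\mathcal F_\ell}\mathbb E_\ell\Phi(\gamma f(h)),\qquad
\rho_\ell=\mathbb E\sup_{f\in\mathcal F_\ell}\Big|\frac1{N_\ell}\sum_{n=1}^{N_\ell}\epsilon_nf(\widetilde h_{\ell,n})\Big|,
$$

where $\widetilde h_{\ell,n}$ are the training features and $\epsilon_n$ are independent fair signs. We define the *advantage* of agent $\ell$ as

$$
\Delta_\ell=\frac{\Phi(0)-\mathsf R^o_\ell}{\beta|\Phi'(0)|}.
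$$

Let $\mathsf R^o$, $\rho$ and $\Delta$ be the $p$-weighted averages of these quantities, and let $\alpha=\sum_\ell p_\ell N_{\max}/N_\ell\ge1$.

We first recall the bound to be improved. Given a margin $\delta>0$, let $d$ solve $2L_\Phi(d-\delta)=\Phi(d)-\mathsf R^o$. Put $\mathcal E=(d-\delta)/4$ and $\kappa=8\beta\log K/(1-\sigma)$. Theorem 3 of [1] states that, if $\rho<\mathcal E$ and $S\ge\kappa/\delta$, then

$$
P^e_{k,S}\le2\exp\Big\{-\frac{8N_{\max}}{\alpha^2\beta^2}(\mathcal E-\rho)^2\Big\}+\exp\Big\{-\frac{(\delta S-\kappa)^2}{2\beta^2S}\Big\}. \tag{4}
$$

The hypothesis gives $0<8L_\Phi\mathcal E\le\Phi(\delta)-\mathsf R^o$. Since $\Phi$ is convex and $\mathsf R^o\ge\Phi(\beta)$, it follows that

$$
8\rho<8\mathcal E\le\beta\Delta\qquad\text{and}\qquad\delta\le C\Delta. \tag{5}
$$

The exponents in (4) are therefore at most $CN_{\max}\Delta^2/\alpha^2$ and $CS\Delta^2$.

We use $T$ instead of $1/(1-\sigma)$ because (4) needs this correction when $A$ is not symmetric. To see this, take a path on which agent $\ell$ gives weight $2/3$ to agent $\ell-1$ and weight $1/3$ to agent $\ell+1$. At the two ends, replace the missing neighbor by a self-loop. Then $p_1>1/2$ and $\sigma\le2\sqrt2/3$ [20, Section XVI.3]. Let agent 1 have the perfect score $\beta\gamma$, and let all other scores be zero. At $S=K-2$, the right side of (4) tends to zero as $K$ and the common training size grow, yet $\lambda_{K,S}=0$.

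To treat short horizons, we average over the agents with the weights that actually reach agent $k$:

$$
\Delta_{k,S}=\frac1S\sum_\ell w_\ell\Delta_\ell,\qquad\rho_{k,S}=\frac1S\sum_\ell w_\ell\rho_\ell .
$$

These converge to $\Delta$ and $\rho$ as $S\to\infty$, and they equal $\Delta$ and $\rho$ when the agents are identical. For $z>0$, define

$$
G_1(z)=e^{zS/T}\log\Big(e+\frac{Sp_{\min}}T\Big),\qquad G_2(z)=e^{zS/T}\,\frac S{T_S}.
$$

With $N_*=\min_\ell N_\ell/p_\ell$, the training and prediction exponents of order $j\in\{1,2\}$ are

$$
I^{\rm tr}_j(z)=z^j\min\Big\{N_*,\;\frac{N_{\min}S}{T_S}G_j(z)\Big\},\qquad
I^{\rm pr}_j(z)=z^jS\min\Big\{\frac1{p_{\max}},\;G_j(z)\Big\}.
$$

**Theorem 1 (Classification error at every horizon).** *Let Assumptions 1–3 hold and let $S\ge1$. Suppose that $\Delta_{k,S}>0$ and $6\rho_{k,S}\le\beta\Delta_{k,S}$. Then, under either label,*

$$
P^e_{k,S}\le C\exp\big\{-I^{\rm tr}_{j'}(c\Delta_{k,S})\big\}+C\exp\big\{-I^{\rm pr}_{j}(c\Delta_{k,S})\big\}, \tag{6}
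$$

*with the following orders:*

- *$(j',j)=(2,2)$ for every loss;*
- *$(j',j)=(2,1)$ if $\Phi$ is curved;*
- *$(j',j)=(1,1)$ if $\Phi$ is curved and the classes are star-shaped.*

*Proof.* See Appendix A. ∎

The exponent is linear for curved losses because a score that beats guessing has a second moment controlled by its mean margin. A weak classifier therefore also has little noise.

The factor $e^{zS/T}$ comes from the graph. To cancel an accumulated drift $zS$ with recent observations alone, those observations must mislead agent $k$ for about $zS$ steps. Over that many steps, the weights $\omega_\tau$ spread to exponentially many agents.

The next corollary compares directly with (4). By (5), its complexity condition follows from the hypothesis of [1].

**Corollary 1 (Error after the transient).** *Let Assumptions 1–3 hold, let $\Delta>0$ and $8\rho\le\beta\Delta$, and take $(j',j)$ as in Theorem 1. If $S\ge CT\log K/\Delta$, then*

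$$
P^e_{k,S}\le C\exp\{-cN_*\Delta^{j'}\}+C\exp\{-cS\Delta^j/p_{\max}\}. \tag{7}
$$

*Moreover:*

*(a) Suppose that training samples with the same index $n$ are arbitrarily dependent across agents, and that these collections are independent over $n$. Then (7) holds with $N_{\max}/\alpha$ in place of $N_*$.*

*(b) Suppose that the agents add no new scores after time $\lceil S/2\rceil$ and only average. Then (7) holds for all $S\ge CT\log(K/\Delta)$.*

*Proof.* See Appendix A. ∎

Since $N_*\ge N_{\max}/\alpha$, neither exponent in (7) is of smaller order than its counterpart in (4). For a doubly stochastic matrix and a curved loss, the prediction exponent gains a factor of order $K/\Delta$, with no further condition on the classes.

**Corollary 2 (Testing sample complexity).** *Let $\Phi$ be curved and $\Delta>0$. Suppose that $\Delta_\ell\ge0$ and $8\rho_\ell\le\beta\Delta$ for every $\ell$. Let $0<\varepsilon_{\rm ts}<1$ and $\mathsf L=\log(e/\varepsilon_{\rm ts})$. Then (6) holds, with a prediction term of at most $\varepsilon_{\rm ts}$, whenever*

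$$
S\ge C\Big[\frac{p_{\max}\mathsf L}{\Delta}+\frac T\Delta\log\Big(1+\frac{\mathsf L}T\Big)+T\log\frac e{p_{\min}}\Big].
$$

*Proof.* By (3), $\omega_{\ell\tau}\ge\frac78p_\ell$ for $\tau\ge T\log(16/p_{\min})$. The last term in the bracket therefore ensures that $w_\ell\ge\frac34Sp_\ell$. Hence $\beta\Delta_{k,S}\ge\frac34\beta\Delta\ge6\rho_{k,S}$, and Theorem 1 applies. With $y=c\Delta S$, the prediction exponent is at least $\min\{y/p_{\max},\,ye^{y/T}\}$. The claim follows from $ye^{y/T}\ge T(e^{y/T}-1)$. ∎

For symmetric $A$, the corresponding requirement in [1] is of order at least $\mathsf L/\Delta^2+T\log K/\Delta$.

## 4. Tightness of the bounds

In this section the true label is uniform, $N_\ell=N$ for all agents, and $A$ is symmetric. The smaller of the two exponents of order $j$ is then

$$
I_j(z)=z^j\min\Big\{K\min\{S,N\},\;\;S\min\Big\{1,\frac N{T_S}\Big\}G_j(z)\Big\}. \tag{8}
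$$

A *problem* is a choice of likelihoods, classes and empirical minimizers satisfying Assumption 2. We call it *$z$-admissible* if every agent has a star-shaped class, $\Delta_\ell\ge z$, and $8\rho_\ell\le\beta\Delta_\ell$. Let $P^\star$ be the supremum of $P^e_{k,S}$ over $z$-admissible problems and symmetric combination matrices with $\sigma\le1-1/T$.

**Theorem 2 (Matching lower bounds).** *Let $j=1$ if $\Phi$ is curved, and let $j=2$ if $\Phi$ is flat. The following statements hold for all $0<z\le c$ and all integers $K\ge2$, $T\ge C$ and $S,N\ge C/z^j$.*

*(a) For every decision rule, even one with access to all $K(N+S)$ samples, there is a $z$-admissible problem on which its error is at least*

$$
\tfrac18\exp\{-Cz^jK\min\{S,N\}\}.
$$

*(b) The worst-case error of SML satisfies*

$$
\tfrac1{32}\,e^{-I_j(Cz)}\;\le\;P^\star\;\le\;C\,e^{-I_j(cz)}.
$$

*Proof.* See Appendix B. ∎

Part (b) with $j=1$ and $N\ge S$ is (1). It shows that every factor in (8) is needed, including the logarithm in $G_1$. Part (a) and Corollary 1 show that SML has a minimax-optimal exponent after the transient, up to a constant factor. Part (a) also shows that the square on $\Delta$ cannot be removed for the hinge loss.

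## 5. Concluding remarks

We have characterized the worst-case error of SML with finite training sets and finite streams. The error first decays doubly exponentially, then decays at the centralized rate, and finally reaches a floor set by the pooled training size. For the logistic loss, the last two exponents are linear in the advantage.

We did not optimize the constants, so (4) may be numerically smaller on small networks. Two questions remain open here: a two-sided characterization for each individual graph, and the extension to multi-class losses.

## Appendix A. Proof of Theorem 1 and Corollary 1

We begin with a decomposition of the weights and two concentration results.

**Lemma 1 (Three layers of weights).** *Let $m>0$, $\Theta=e^{m/(2T)}$ and $r_0=\min\{1,4T/(Sp_{\min})\}$. The array $(\omega_{\ell\tau})_{\tau\le S}$ is a sum of nonnegative arrays $\omega^{(1)},\omega^{(2)},\omega^{(3)}$ such that*

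$$
\omega^{(1)}_{\ell\tau}\le p_\ell,\qquad
\|\omega^{(2)}_\tau\|_2\le\frac2\Theta e^{-\tau/(2T)},\qquad
\sum_\tau\omega^{(2)}_{\ell\tau}\le r_0w_\ell,\qquad
\sum_{\ell,\tau}\omega^{(3)}_{\ell\tau}\le m .
$$

*Proof.* Put $q_{\ell\tau}=(\omega_{\ell\tau}-p_\ell)_+$ and $\theta=\min\{1,e^{1-2m/T}\}$. Define

$$
\omega^{(1)}_{\ell\tau}=\min\{\omega_{\ell\tau},p_\ell\},\qquad\omega^{(2)}_{\ell\tau}=\min\{q_{\ell\tau},\theta\},\qquad\omega^{(3)}_{\ell\tau}=(q_{\ell\tau}-\theta)_+.
$$

We have $\|q_\tau\|_1\le1$ and $\|q_\tau\|_2\le2e^{-\tau/T}$. The first claim is immediate, and the second follows from

$$
\|\omega^{(2)}_\tau\|_2^2\le\min\{\theta,4e^{-2\tau/T}\}\le2\sqrt\theta\,e^{-\tau/T}\le4\Theta^{-2}e^{-\tau/T}.
$$

The third claim is trivial if $r_0=1$. Otherwise $Sp_{\min}>4T$. Since $\sum_\tau|\omega_{\ell\tau}-p_\ell|\le2T$, we get $\sum_\tau\omega^{(2)}_{\ell\tau}\le2T$ and $w_\ell\ge Sp_{\min}/2$, which proves it.

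For the last claim, $\omega^{(3)}=0$ if $\theta=1$. Otherwise, the inequality $(q-\theta)_+\le q^2/(4\theta)$ gives

$$
\sum_{\ell,\tau}\omega^{(3)}_{\ell\tau}\le\int_0^\infty\min\{1,e^{-2\tau/T}/\theta\}\,d\tau=\frac T2\Big(1+\log\frac1\theta\Big)=m.\qquad∎
$$

**Lemma 2 (Talagrand's inequality [16, Theorem 1.4]).** *Let $Z_n$ be finitely many independent variables, and consider a countable family of arrays of functions $(u_n)$ with $|u_n|\le B$. Let $Y=\sup\sum_nu_n(Z_n)$ and $\Sigma\ge\mathbb E\sup\sum_nu_n(Z_n)^2$. For a universal constant $C_0$ and all $t>0$,*

$$
\mathbb P(Y\ge\mathbb EY+t)\le C_0\exp\Big\{-\frac t{C_0B}\log\Big(1+\frac{tB}\Sigma\Big)\Big\}.
$$

We also use symmetrization and contraction [17, Chapter 11]. Symmetrization bounds the expected supremum of a centered sum by twice that of the corresponding Rademacher sum. Applying $L$-Lipschitz maps that vanish at zero to the coordinates multiplies an expected Rademacher supremum by at most $L$. The factor is $2L$ if the supremum is of absolute values.

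**Lemma 3 (Weighted deviations).** *Let $Z_n$ be finitely many independent variables and let $0\le b_n\le b$. Let $\mathcal G$ be a countable family of arrays $g=(g_n)$ with $|g_n|\le U$. Put*

$$
X(g)=\sum_nb_n\big(g_n(Z_n)-\mathbb Eg_n(Z_n)\big).
$$

*Let $D=0$ if $\mathcal G$ is a singleton, and $D=\mathbb E\sup_gX(g)_+$ otherwise. Fix $x>0$ and $0<\varepsilon_0\le1$. The constants below depend only on $U$ and $\varepsilon_0$.*

*(a) Except with probability $\exp\{-cx^2/\sum_nb_n^2\}$, every $g$ satisfies $X(g)\le D+\varepsilon_0x$.*

*(b) Let $0<r\le1$, and let $V\ge0$ satisfy $\sum_nb_n\mathbb Eg_n^2\le U^2rV(g)$ for every $g$. Unless $\mathcal G$ is a singleton, assume also that*

$$
\mathcal R:=\mathbb E\sup_g\Big|\sum_n\epsilon_nb_ng_n(Z_n)\Big|\le rx .
$$

*Then, except with probability $C\exp\{-c(x/b)\log(1+1/r)\}$, every $g$ satisfies*

$$
X(g)\le D+\varepsilon_0\big(x+V(g)\big).
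$$

*Proof.* Part (a) is McDiarmid's inequality for $\sup_gX(g)$, whose differences are bounded by $2Ub_n$.

For (b), recall that $\log(1+ay)\ge a\log(1+y)$ for $0\le a\le1$. If $\mathcal G$ is a singleton, apply Lemma 2 with $B=2bU$, $\Sigma=bU^2r(x+V)$ and $t=\varepsilon_0(x+V)$.

Otherwise, symmetrization gives $D\le2\mathcal R\le2x$. Put

$$
V_0=x+D/\varepsilon_0\le Cx,\qquad t_g=\frac{V_0}{\max\{V_0,V(g)\}},\qquad Y=\sup_gt_gX(g).
$$

Then $\mathbb EY\le D$ and $t_g^2V(g)\le V_0$. By symmetrization and contraction,

$$
\mathbb E\sup_g\sum_n\big(t_gb_ng_n(Z_n)\big)^2\le bU^2rV_0+4bU\mathcal R\le Cbrx .
$$

Centering the summands increases this bound by a factor of at most 4. Lemma 2 with $B=2bU$ and $t=\varepsilon_0x$ now gives $Y\le D+\varepsilon_0x=\varepsilon_0V_0$, except with the stated probability. On that event,

$$
X(g)\le\varepsilon_0\max\{V_0,V(g)\}\le D+\varepsilon_0\big(x+V(g)\big).\qquad∎
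$$

**Proof of Theorem 1.** Divide all scores by $\beta$, so that $|f|\le1$, and rescale $\rho_\ell$ accordingly. Define

$$
\phi(u)=\frac{\Phi(0)-\Phi(\beta u)}{\beta|\Phi'(0)|},\qquad u\in[-1,1]. \tag{9}
$$

This function is concave, with $\phi(0)=0$ and $\phi'(0)=1$. It is Lipschitz with constant $\Lambda=L_\Phi/|\Phi'(0)|\ge1$. Training maximizes $\widehat{\mathbb E}_\ell\phi(\gamma f)$, and $\Delta_\ell=\sup_f\mathbb E_\ell\phi(\gamma f)$.

If $j=1$, choose $\eta\in(0,1/8]$ so that $\phi(u)+\eta u^2$ is concave. If $j=2$, put $\eta=0$. In both cases, for $0\le t\le1$,

$$
u\ge\phi(u)+\eta u^2,\qquad\phi(tu)\ge t\phi(u)+\eta t(1-t)u^2. \tag{10}
$$

Fix $\gamma_0$ and set

$$
x=S\Delta_{k,S},\qquad\varepsilon=\tfrac1{50},\qquad U=3\Lambda,\qquad V(f)=\sum_\ell w_\ell\mathbb E_\ell f_\ell^2 .
$$

The hypothesis of the theorem reads $\sum_\ell w_\ell\rho_\ell\le x/6$.

*Step 1: a comparison classifier.* Choose deterministic $f^\circ_\ell\in\mathcal F_\ell$ with $\mathbb E_\ell\phi(\gamma f^\circ_\ell)\ge\Delta_\ell-\varepsilon\Delta_{k,S}$. If $j'=2$, let $f^*=f^\circ$ and $\eta'=0$. If $j'=1$, let $f^*=(1-\varepsilon)f^\circ$ and $\eta'=\varepsilon\eta$. In both cases $f_\ell^*\in\mathcal F_\ell$, and (10) gives

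$$
\sum_\ell w_\ell\mathbb E_\ell\phi(\gamma f^*_\ell)\ge(1-2\varepsilon)x+\eta'V(f^*). \tag{11}
$$

*Step 2: decomposition of the statistic.* Let $\mu_\ell$ be the mean of $\widetilde f_\ell$ under $L_\ell(\cdot|\gamma_0)$. Since the training labels are uniform, $\gamma_0\mu_\ell=\mathbb E_\ell[(\gamma+\gamma_0)\widetilde f_\ell]$. Therefore

$$
\gamma_0(\mu_\ell-\widehat{\mathbb E}_\ell\widetilde f_\ell)=\widehat{\mathbb E}_\ell[\gamma\widetilde f_\ell]-(\widehat{\mathbb E}_\ell-\mathbb E_\ell)[(\gamma+\gamma_0)\widetilde f_\ell].
$$

By (10) and the empirical optimality of $\widetilde f_\ell$,

$$
\widehat{\mathbb E}_\ell[\gamma\widetilde f_\ell]\ge\widehat{\mathbb E}_\ell\phi(\gamma f^*_\ell)+\eta\,\widehat{\mathbb E}_\ell\widetilde f_\ell^{\,2}.
$$

Combining these relations with (2) and (11) gives

$$
\gamma_0\lambda_{k,S}\ge(1-2\varepsilon)x+\eta V(\widetilde f)+\eta'V(f^*)-X_1-X_2-X_3, \tag{12}
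$$

where

$$
\begin{aligned}
X_1&=\sum_\ell w_\ell(\widehat{\mathbb E}_\ell-\mathbb E_\ell)\big[(\gamma+\gamma_0)\widetilde f_\ell-\eta\widetilde f_\ell^{\,2}\big],\\
X_2&=\sum_\ell w_\ell(\mathbb E_\ell-\widehat{\mathbb E}_\ell)\,\phi(\gamma f^*_\ell),\\
X_3&=\sum_{\ell,\tau}\omega_{\ell\tau}\,\gamma_0\big(\mu_\ell-\widetilde f_\ell(h_{\ell,S+1-\tau})\big).
\end{aligned}
$$

*Step 3: control of the fluctuations.* Each of $X_1,X_2,X_3$ is linear in the array $\omega$. Split each by Lemma 1 with $m=\varepsilon x/(2U)$. Every function being centered is bounded in absolute value by $U|f_\ell|\le U$, where $f_\ell$ is the score involved. The third layer therefore contributes at most $\varepsilon x$ to each term.

Now consider the first or second layer, with row sums $w'_\ell\le rw_\ell$. Here $r=1$ for the first layer and $r=r_0$ for the second. We apply Lemma 3 with $\varepsilon_0=\varepsilon\eta/2$, or with $\varepsilon_0=\varepsilon$ if $\eta=0$.

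- For $X_1$, each training sample of agent $\ell$ has weight $w'_\ell/N_\ell$, and the family is indexed by $f\in\prod_\ell\mathcal F_\ell$. The variance condition holds with $V(f)$. The map $u\mapsto(\gamma+\gamma_0)u-\eta u^2$ vanishes at zero and is $\frac94$-Lipschitz. We apply symmetrization and contraction agent by agent, adjoining the zero function to handle the positive part in $D$. This gives
$$
\max\{D,\mathcal R\}\le\tfrac92\sum_\ell w'_\ell\rho_\ell\le rx .
$$
The conclusion extends from countable dense subclasses by bounded convergence.

- For $X_2$, the weights are the same, the family is a singleton, and the variance condition holds with $V(f^*)$.

- For $X_3$, we condition on the training data, so the family is a singleton. The second moment of $\widetilde f_\ell$ under $L_\ell(\cdot|\gamma_0)$ is at most $2\mathbb E_\ell\widetilde f_\ell^{\,2}$. The variance condition therefore holds with $V(\widetilde f)$.

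For $X_1$ and $X_2$ we use part (a) of the lemma if $j'=2$ and part (b) if $j'=1$. For $X_3$ we choose in the same way according to $j$. Outside the six exceptional events, summing over the layers gives

$$
X_1\le\tfrac34x+3\varepsilon x+\tfrac\eta2V(\widetilde f),\qquad X_2\le3\varepsilon x+\eta'V(f^*),\qquad X_3\le3\varepsilon x+\tfrac\eta2V(\widetilde f).
$$

Then (12) yields $\gamma_0\lambda_{k,S}\ge(\frac14-11\varepsilon)x>0$, so the decision is correct.

*Step 4: the exceptional probabilities.* By Lemma 1, the vector of row sums of the second layer has Euclidean norm at most $4T_S/\Theta$. The parameters of Lemma 3 can thus be taken as follows.

| Phase and layer | $b$ | Bound on $\sum_n b_n^2$ | $r$ |
|---|---|---|---|
| Training, first | $S/N_*$ | $S^2/N_*$ | $1$ |
| Training, second | $4T_S/(\Theta N_{\min})$ | $16T_S^2/(\Theta^2N_{\min})$ | $r_0$ |
| Prediction, first | $p_{\max}$ | $Sp_{\max}$ | $1$ |
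| Prediction, second | $2/\Theta$ | $4T_S/\Theta^2$ | $r_0$ |

Here $\Theta=e^{cS\Delta_{k,S}/T}$ and $\log(1+1/r_0)\ge c\log(e+Sp_{\min}/T)$. Substitute these values into $x^2/\sum_nb_n^2$ for order 2, and into $(x/b)\log(1+1/r)$ for order 1. The first two rows give the two entries of $I^{\rm tr}_{j'}(c\Delta_{k,S})$, and the last two give those of $I^{\rm pr}_j(c\Delta_{k,S})$. A union bound proves (6). ∎

**Proof of Corollary 1.** By (3),

$$
\sum_{\tau\ge1}\|\omega_\tau-p\|_1\le\int_0^\infty\min\{2,2\sqrt Ke^{-\tau/T}\}\,d\tau=T(2+\log K).
$$

For any prescribed constant $c_0>0$, the condition on $S$ with $C$ large enough gives

$$
\sum_{\tau\le S}\|\omega_\tau-p\|_1\le c_0\Delta S. \tag{13}
$$

In the normalization above, $|\Delta_\ell|\le\Lambda$ and $\rho_\ell\le1$. Thus $|\Delta_{k,S}-\Delta|\le\Lambda c_0\Delta$ and $|\rho_{k,S}-\rho|\le c_0\Delta$. For small $c_0$ we obtain $\Delta_{k,S}\ge\max\{\Delta/2,6\rho_{k,S}\}$ and $c_0\Delta S\le m$. The whole excess $(\omega_{\ell\tau}-p_\ell)_+$ can then be placed in the third layer. Only the first-layer events remain, which proves (7).

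For (a), let $Z_n$ collect the $n$-th training samples of all agents that have one. Give it weight

$$
b_n=\sum_{\ell:\,N_\ell\ge n}\frac{w'_\ell}{N_\ell}\le b:=\frac{S\alpha}{N_{\max}},
$$

and let $g_n$ be the corresponding weighted average of the local functions. Jensen's inequality preserves the variance condition. The bounds on $D$ and $\mathcal R$ were obtained agent by agent, so they still hold. Since $\sum_nb_n^2\le bS$, the first row of the table holds with $N_{\max}/\alpha$ in place of $N_*$.

For (b), the sum (2) runs only over the $\lceil S/2\rceil$ lags $\tau>S/2$. Each satisfies $\|\omega_\tau-p\|_1\le2\sqrt Ke^{-S/(2T)}\le c_0\Delta$. This array therefore satisfies (13) with horizon $\lceil S/2\rceil$, and the argument above uses no other mixing property. ∎

## Appendix B. Proof of Theorem 2

The upper bound in (b) follows from Theorem 1, because $I_j$ is increasing. For the lower bounds we keep the normalization (9).

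*Step 1: a family of problems.* Choose $s\in(0,1]$ such that all slopes of $\phi$ on $[-s,s]$ lie in $[\frac34,\frac54]$ if $j=1$, and equal $1$ if $j=2$. Set

$$
(\zeta,v_0)=\begin{cases}(1/2,\;4z/s),&j=1,\\(2z/s,\;1),&j=2.\end{cases}
$$

For small $z$ we have $\zeta\le\frac12$ and $v_0\le1$. Also $\zeta v_0=2z/s$ and $z^j\le v_0\zeta^2\le Cz^j$.

Given $v_\ell\in[v_0,1]$, let agent $\ell$ observe $h=\gamma\xi$, where $\xi$ is independent of $\gamma$ and

$$
\mathbb P(\xi=\pm1)=\frac{v_\ell(1\pm\zeta)}2,\qquad\mathbb P(\xi=0)=1-v_\ell .
$$

Its class is $\{h\mapsto th:|t|\le s\}$. Let $\widetilde t_\ell$ be the largest empirically optimal coefficient. It depends only on the values of $\xi$ in the training set.

Put $\psi(\xi)=\xi-\zeta|\xi|/2$. The choice of $s$ gives

$$
\phi(t'\xi)-\phi(t\xi)\ge(t'-t)\psi(\xi),\qquad -s\le t<t'\le s. \tag{14}
$$

We have $\mathbb E\psi=v_\ell\zeta/2$ and $\mathbb E\psi^2\le\frac{25}{16}v_\ell$. Hence $\Delta_\ell\ge sv_\ell\zeta/2\ge z$, while $\rho_\ell\le s\sqrt{v_\ell/N}$. The condition on $N$ lets us assume $Nv_0\zeta^2\ge400$, so the problem is $z$-admissible.

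Call a training set *good* if its sum of $\psi(\xi)$ is positive. By (14), a good set gives $\widetilde t_\ell=s$. By Chebyshev's inequality, a set fails to be good with probability at most $25/(4Nv_\ell\zeta^2)\le1/64$.

*Step 2: proof of (a).* Take $v_\ell=v_0$ for all $\ell$. Form a second problem, also $z$-admissible, by replacing $\xi$ with $-\xi$. The Kullback–Leibler divergence between the laws of $\xi$ and $-\xi$ is

$$
v_0\zeta\log\frac{1+\zeta}{1-\zeta}\le3v_0\zeta^2\le Cz^j.
$$

The first problem under label $+1$ differs from the same problem under label $-1$ only in the $KS$ observations. It differs from the second problem under label $-1$ only in the $KN$ training samples. Choose the comparison that involves fewer samples.

By the Bretagnolle–Huber inequality [19, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws. One conditional error is therefore at least $\frac14\exp\{-Cz^jK\min\{S,N\}\}$. Averaging over the label proves (a).

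It remains to match the second entry of (8). Put

$$
x=zS,\qquad x'=x\min\{1,N/T_S\}\ge1,\qquad H=100/s .
$$

*Step 3: a change of measure.* Let $P$ be the law of all samples under $\gamma_0=+1$. By (2),

$$
\lambda_{k,S}=\sum_\ell\widetilde t_\ell\Big(\sum_\tau\omega_{\ell\tau}h_{\ell,S+1-\tau}-\frac{w_\ell}N\sum_n\widetilde h_{\ell,n}\Big).
$$

We call $\omega_{\ell\tau}$ and $w_\ell/N$ the weights of the corresponding samples.

Let $J$ be a set of samples of total weight $W$, and let $0<y\le1$. Define a law $Q$ by drawing from $P$ and then *corrupting* each sample of $J$ independently with probability $y$. A corrupted observation is set to $-1$, and a corrupted training pair is set to $(1,1)$. Let $W_{\rm cor}$ be the total corrupted weight. We claim that $Q(\lambda_{k,S}<0)\ge\frac14$ provided that

$$
\sum_\ell w_\ell(v_\ell-v_0)\le x,\qquad yW\ge Hx,\qquad\mathbb P(W_{\rm cor}\ge yW/2)\ge\tfrac34. \tag{15}
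$$

To prove the claim, generate each observation of agent $\ell$ as one of three types. It is a *signal*, equal to $+1$, with probability $v_\ell\zeta$. It is a fair sign with probability $v_\ell(1-\zeta)$, and it is zero otherwise. Let $W_{\rm sig}$ be the total weight of the signals. Let $W_{\rm bad}$ be the corrupted weight at agents whose original training set is not good.

Corruption preserves goodness, because $\psi$ is largest at $1$. Condition on the types, the corruption pattern, and the original training values of $\xi$. The coefficients $\widetilde t_\ell$ are then fixed. The remaining fair signs, including the uncorrupted training labels, contribute a symmetric variable $Y$ to $\lambda_{k,S}$. Thus

$$
\lambda_{k,S}\le Y+s\,(W_{\rm sig}-W_{\rm cor}+2W_{\rm bad}).
$$

We have $\mathbb EW_{\rm sig}\le\zeta v_0S+x\le3x/s$ and $\mathbb EW_{\rm bad}\le yW/64$. By Markov's inequality and (15), with probability at least $\frac12$,

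$$
W_{\rm sig}\le24x/s<yW/4,\qquad W_{\rm bad}\le yW/8,\qquad W_{\rm cor}\ge yW/2 .
$$

Conditionally, $Y\le0$ with probability at least $\frac12$. This proves the claim.

The data-processing inequality now gives $\mathrm{KL}(Q\|P)\ge\frac14\log\frac1{P(\lambda_{k,S}<0)}-\log2$. Hence

$$
P^e_{k,S}\ge\tfrac1{32}\,e^{-4\,\mathrm{KL}(Q\|P)}. \tag{16}
$$

For a sample of agent $\ell$ in $J$, the forced value has probability $\pi\ge v_\ell/4$ under $P$. The contribution of this sample to $\mathrm{KL}(Q\|P)$ is at most $y^2/\pi$, by comparison with the $\chi^2$-divergence. It is also at most $(\pi+y)\log(1+y/\pi)$, since all other values lose probability. The contribution is therefore at most

$$
\min\Big\{\frac{4y^2}{v_\ell},\;y+y\log\Big(1+\frac{4y}{v_\ell}\Big)\Big\}. \tag{17}
$$

By (a) and (16), it suffices to arrange (15) together with

$$
\mathrm{KL}(Q\|P)\le Cz^{j-1}x'\,G_j(Cz). \tag{18}
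$$

*Step 4: the network.* There are universal constants $d_0$ and $g>0$ with the following property. For every $K\ge2$, some symmetric stochastic matrix $M$ has at most $d_0$ nonzero entries per column, and all its eigenvalues other than the simple eigenvalue $1$ lie in $[0,1-g]$. One can take the lazy walk on a bounded-degree expander for large $K$ [18], and on the complete graph for the remaining $K$.

Let $\nu=1/(gT)\le\frac12$ and $A=(1-\nu)I+\nu M$. Then $\sigma\le1-1/T$, so $\omega_{\ell\tau}\le1/K+(1-1/T)^\tau$. Consequently,

$$
w_\ell\le\frac SK+T_S,\qquad\omega_{k\tau}\ge(1-\nu)^\tau\ge a_0:=4^{-1/g}\quad(\tau\le T). \tag{19}
$$

Put $c_1=a_0/H$. Below, $v_\ell=v_0$ unless stated otherwise. We modify $v_\ell$ only for $j=1$, and by at most $c_1$, so $v_\ell\le1$ for small $z$.

*Step 5: the case $x\le c_1T_S$.* If $T_S\le N$, let $J$ consist of the last $T_S$ observations of agent $k$. Otherwise, let $J$ be its training set. Write $n=|J|=\min\{T_S,N\}$ and take $y=x/(c_1T_S)$, so that $ny=x'/c_1$.

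By (19), $W\ge a_0T_S$, and so $yW\ge Hx$. Every weight in $J$ is at most $W/(a_0n)$. Chebyshev's inequality then gives

$$
\mathbb P(W_{\rm cor}<yW/2)\le\frac4{a_0ny}=\frac4{Hx'}\le\frac14 .
$$

For $j=2$, condition (15) holds, and (17) gives $\mathrm{KL}(Q\|P)\le4ny^2\le Czx'S/T_S$.

For $j=1$, take $v_k=v_0+x/(T_S+S/K)$. Then (15) holds by (19), and $y/v_k\le C(1+S/(KT))$. Thus (17) gives $\mathrm{KL}(Q\|P)\le Cx'\log(e+S/(KT))$.

Both bounds imply (18).

*Step 6: the case $x>c_1T_S$.* For $z\le c_1$, this case forces $T_S=T$. Put $t_0=\lceil2Hx\rceil$, so that $t_0\le3Hx\le S$ for small $z$. Let $\mathcal B$ be the set of agents within graph distance $2\nu t_0$ of $k$. Then

$$
|\mathcal B|\le(d_0+1)^{2\nu t_0}\le e^{Cx/T}.
$$

In $\tau\le t_0$ steps, the walk with matrix $A$ makes on average at most $\nu t_0$ steps according to $M$. Markov's inequality gives $\sum_{\ell\in\mathcal B}\omega_{\ell\tau}\ge\frac12$ for these $\tau$.

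If $T\le N$, let $J$ consist of the last $t_0$ observations of every agent in $\mathcal B$. Otherwise, let $J$ consist of their training sets. In both cases $W\ge t_0/2\ge Hx$. Also $|J|\le Cx'|\mathcal B|$, where the second case uses $x'=xN/T>c_1N$. Take $y=1$, so that the last two conditions of (15) hold.

For $j=2$, the first condition of (15) is trivial. The bound (17) is at most $4$, and $4\le4zS/(c_1T)$. Hence

$$
\mathrm{KL}(Q\|P)\le Czx'e^{Cx/T}\,\frac ST .
$$

For $j=1$, take

$$
v_\ell=v_0+\frac{c_1}{|\mathcal B|\,(1+S/(KT))},\qquad\ell\in\mathcal B .
$$

By (19), $\sum_\ell w_\ell(v_\ell-v_0)\le c_1T<x$, so (15) holds. The bound (17) is at most $C|\mathcal B|\log(e+S/(KT))$. Hence

$$
\mathrm{KL}(Q\|P)\le Cx'e^{Cx/T}\log\Big(e+\frac S{KT}\Big).
$$

Both bounds imply (18), which completes the proof. ∎
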